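# Don't Minimize the Rank: The Exponential Price of Low-Dimensional Embeddings in Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits on a graph $G$ whose rewards are linear in an orthonormal representation of $G$. Existing guarantees favor a representation of minimum rank $d^*(G)$, or a coloring of the complement $\overline G$ in its place. We ask how much regret this choice can cost, and show that the worst-case price is exponential. For every horizon $T$ there is a graph on which all minimum-rank and all coloring embeddings force regret at least $T/4$, while another embedding admits regret $O(\sqrt T\log T)$.

The cause is an instability of the orthonormal rank. For *every* $\eta>0$, a graph can have an exact representation within distance $\eta$ of a $k$-dimensional subspace and still satisfy $d^*(G)=2^{\Omega(k)}$.

Conversely, every embedding of every graph forces regret $\Omega(\min\{T,\sqrt T\log\chi(\overline G)\})$. Hence, among graphs whose best embedding has regret at most $\kappa\sqrt T$, the worst regret of a minimum-rank embedding is of order $\min\{T,e^{\Theta(\kappa)}\sqrt T\}$.

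## 1 Introduction

A graph on the arms of a bandit becomes useful once it is turned into a reward model. Shreyas S, Saha and Bhattacharyya [20] do this with the orthonormal representations of Lovász [15]. Each arm receives a unit vector, non-adjacent arms receive orthogonal vectors, and rewards are linear in these vectors. They prove regret $\tilde O(r\sqrt T)$ for an embedding of rank $r$. They therefore take an embedding of minimum rank as the ideal one, and use greedy coloring as a tractable substitute.

**Problem Statement.** Minimizing the rank minimizes an upper bound on the regret. *Does it come close to minimizing the regret itself?* One might expect so. In $T$ rounds a learner cannot see directions of width much below $T^{-1/2}$, but it is hard to imagine that such thin directions could replace many dimensions in an exact representation. We show that they can replace exponentially many, however thin they are.

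**Related Works.** For a *fixed* kernel, regret is controlled by an effective dimension, which may be far below the rank [6, 21]. Ma and Scarlett [16] recently proved a general lower bound of order $\sqrt{Td_T}$ in such a dimension $d_T$. These results do not compare the embeddings of one graph. In particular, they leave open whether the smallest effective dimension can be far below the *smallest* rank. Lower bounds of order $k\sqrt T$ are known for particular action sets in $\mathbb R^k$ [8, 19]. The bound $\Omega(\sqrt{\chi(\overline G)T})$ of [20] concerns particular graphs.

By the Frankl–Rödl theorem [10], $\chi(\overline G)$ can be exponential in $d^*(G)$. This separates colorings from minimum-rank embeddings, and says nothing against the latter. Rank parameters have also been separated from semidefinite relaxations [11, 13], but those relaxations do not control regret from above. Chawin and Haviv [7] study low-dimensional representations that are only nearly orthogonal. Ours are exactly orthogonal and nearly low-dimensional, and our gap does not shrink with the error.

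**Our results.**

- The orthonormal rank is exponentially unstable. Among graphs with an embedding within distance $\eta$ of a $k$-dimensional subspace, the largest value of $d^*$ is $k$ for $\eta=0$, and $2^{\Theta(k)}$ for every $0<\eta\le 1/10$ (Cor. 6).
- At every horizon there are graphs whose best embedding has regret $O(k\sqrt T)$, while every minimum-rank embedding has regret $\Omega(\min\{T,2^{\Omega(k)}\sqrt T\})$. The lower bound can be extended to all embeddings up to any prescribed rank (Thm. 11).
- Every embedding of every graph has regret $\Omega(\min\{T,\sqrt T\log\chi(\overline G)\})$, and this dependence on $\chi(\overline G)$ is optimal (Thm. 12). It follows that our separation is the largest possible, up to the constant in the exponent (Cor. 13).

**Organization.** Sec. 2 fixes the model and Sec. 3 gives the algorithm. Sec. 4 builds the separating graphs, and Sec. 5 proves the converse. Proofs not given in the text appear in full in the appendices.

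## 2 Preliminaries and Problem Settings

**Preliminaries.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semidefinite order. Graphs are finite and simple.

**Definition 1 (Orthonormal representation).** An *embedding* of a graph $G$ on $[N]$ is a matrix $\mathbf U=[u_1,\dots,u_N]$ of real unit vectors with $u_i\perp u_j$ for all distinct non-adjacent $i,j$. The set of embeddings is $Lab(G)$, and their least rank is $d^*(G)$.

A proper coloring of $\overline G$ gives a *coloring embedding*, which sends color $c$ to the basis vector $e_c$. Thus $d^*(G)\le\chi(\overline G)$. The greedy embeddings of [20] are of this form.

### 2.1 Problem setting: the regret of an embedding

The learner knows $\mathbf U$ and $T$. Arm $i$ has mean $f_i=\langle u_i,\alpha\rangle$, where $\alpha$ is unknown and $\|\alpha\|\le1$. In round $t$ the learner plays $i_t$ and observes $Y_t=f_{i_t}+\xi_t$, with independent standard Gaussian noise $\xi_t$. Define

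$$\mathcal R_T(\mathbf U)=\inf_{\text{learner}}\ \sup_{\|\alpha\|\le1}\ \mathbb E\sum_{t=1}^T\big(\max_i f_i-f_{i_t}\big)\ \le\ 2T .$$

As in the analysis of [20], the embedding specifies the reward model. We compare the easiest model compatible with $G$ to the easiest one of minimum rank:

$$\mathcal R_T^{\rm opt}(G)=\inf_{\mathbf U\in Lab(G)}\mathcal R_T(\mathbf U),\qquad 
\mathcal R_T^{\rm rank}(G)=\inf_{\mathbf U\in Lab(G),\ \operatorname{rank}\mathbf U=d^*(G)}\mathcal R_T(\mathbf U).$$

### 2.2 Flat and spread embeddings: Key Intuition

**Definition 2.** An embedding is *$(k,\eta)$-flat* if all its vectors lie within distance $\eta$ of one subspace of dimension at most $k$. It is *$D$-spread* if $\sum_i\pi_iu_iu_i^\top\preceq I/D$ for some distribution $\pi$ on the arms.

Taking traces shows that a $D$-spread embedding has rank at least $D$. Flat embeddings are easy to learn and spread ones are hard. We therefore want a graph that has a flat embedding, although all its low-rank embeddings are spread.

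Start with points of the sphere $S^{k-1}$, and require orthogonality for every pair whose inner product lies in $[-\epsilon,\epsilon]$. The points themselves nearly meet these requirements. Yet every exact solution turns out to be $2^{\Omega(k)}$-spread, no matter how small $\epsilon$ is.

We then replace each point by many copies, and keep only some of the requirements between copies. These are chosen so that short extra coordinates can repair all errors. They are also chosen so that a low-rank solution of the reduced system contains a solution of the original one.

## 3 Proposed Algorithm

For flat embeddings we use phased elimination [14, Ch. 22], with confidence levels tuned in the spirit of MOSS [3] to avoid logarithmic factors.

We use the Kiefer–Wolfowitz theorem [14, Thm. 21.1]: a finite set $\{x_i\}$ spanning a $d$-dimensional space carries a distribution $\pi$, supported on at most $d(d+1)/2$ points, such that $M=\sum_i\pi_ix_ix_i^\top$ is invertible on that space and $x_i^\top M^{-1}x_i\le d$ for all $i$. Equality holds on the support, since the $\pi$-average is $d$. We call $\pi$ an *optimal design*.

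**Algorithm 1** *Projected Elimination*

**Input:** $\mathbf U$, the projection $\Pi$ onto a subspace of dimension at most $k$, and $T\ge4k^2$.

1. Set $x_i=\Pi u_i$ and $J=\lfloor\log_2(\sqrt T/k)\rfloor$. Make all arms active.
2. For $j=1,\dots,J$, stopping once $T$ rounds have been played:
   - Take an optimal design $\pi$ for the active $x_i$, and set $n_j=8k^2(J-j+1)4^j$.
   - Play each active arm $\lceil n_j\pi_i\rceil$ times. Estimate the active rewards by least squares on the $x_i$, using this phase only.
   - Keep the arms whose estimate is within $2^{1-j}$ of the largest.
3. Play any active arm in the remaining rounds.

**Theorem 3.** *Every $(k,1/T)$-flat embedding satisfies $\mathcal R_T(\mathbf U)\le307\,k\sqrt T$.*

The proof is in Appendix A.

## 4 Towards Separating Regret from Rank

Throughout this section, $k\ge180$ is an integer and $D_k=2^{\lfloor k/36\rfloor}\ge32$.

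**Theorem 4.** *For every integer $Q\ge5000$ there is a graph $G_{k,Q}$ on at most $Q^{54k}$ nodes such that:*

1. *some embedding of $G_{k,Q}$ is $(k,1/Q)$-flat;*
2. *every embedding of $G_{k,Q}$ of rank at most $Q$ is $D_k$-spread.*

A covering argument gives a bound in the other direction.

**Lemma 5.** *If $G$ has a $(k,1/10)$-flat embedding, then $d^*(G)\le\chi(\overline G)\le5^k$.*

*Proof.* Each $u_i$ is within $1/5$ of the unit sphere of the subspace, and that sphere has a $1/2$-net of size at most $5^k$. Color $i$ by the net point nearest to $u_i$. Vectors of one color are at distance at most $1.4<\sqrt2$, so they are not orthogonal. Each color class is therefore a clique of $G$. ∎

**Corollary 6.** *For every $0<\eta\le1/10$, the largest $d^*(G)$ among graphs with a $(k,\eta)$-flat embedding lies between $2^{\lfloor k/36\rfloor}$ and $5^k$.*

*Proof.* The upper bound is Lemma 5. For the lower bound take $Q\ge\max\{5^k,1/\eta\}$. A minimum-rank embedding of $G_{k,Q}$ has rank at most $5^k\le Q$, so it is $D_k$-spread. ∎

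Theorem 4 rests on the next two lemmas.

### 4.1 A Thin Band Forces Exponential Spread

**Lemma 7.** *Let $\delta>0$, and let $\phi$ be a measurable map from $S^{k-1}$ to the unit sphere of a Euclidean space. Suppose that $\phi(x)\perp\phi(y)$ whenever $|\langle x,y\rangle|\le\delta$. Then, for uniform $x$,*

$$\mathbb E\,\phi(x)\phi(x)^\top\preceq I/D_k .$$

The bound does not depend on $\delta$, whereas at $\delta=0$ the map $\phi(x)=x$ gives $I/k$.

The proof (Appendix B) passes to a positive definite function on the sphere, as in the theta-function method of [5]. Such functions have about $k/2$ derivatives away from the endpoints [22]. Ours vanishes near zero, and hence to high order at zero. A quantitative Taylor estimate then makes its mean exponentially small.

### 4.2 Low Rank Recovers Omitted Constraints

**Lemma 8.** *Let $Q\ge5000$ be an integer and $n=Q^5$. There exist*

- *integer labels $c(a,b)=c(b,a)\in[-Q,Q]$ for distinct $a,b\in[n]$, and*
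- *a rule selecting one member $\operatorname{rep}(y)$ from each $n$-tuple $y$ of unit vectors in $\mathbb R^Q$,*

*with the following property. Let $y,y'$ be two such tuples and let $s\in[-Q,Q]$ be an integer. If $y_a\perp y'_b$ for all $a\ne b$ with $c(a,b)=s$, then $\operatorname{rep}(y)\perp\operatorname{rep}(y')$.*

The selected vector depends on its own tuple only, so one choice serves all neighbors of a node at once. The proof (Appendix C) counts zero-patterns [18], a method used for the minrank of random graphs in [1], following [12]. Replacing nodes by randomly joined copies is familiar from the sparse incomparability lemma [17].

### 4.3 The Separating Graphs

*Proof of Theorem 4.* Set $n=Q^5$, $\epsilon=Q^{-8}$ and $q=9k$, and take $c$ from Lemma 8. Let $x_1,\dots,x_m$ be an $\epsilon/3$-net of $S^{k-1}$ with

$$m\le(1+6/\epsilon)^k\le Q^{q}.$$

Let $H_0$ be the graph on $[m]$ in which $ij$ is an edge when $|\langle x_i,x_j\rangle|\le\epsilon$. For each edge, expand $|\langle x_i,x_j\rangle|/\epsilon$ in base $Q$ and attach the sign. This gives integers $s_h(ij)\in[-Q,Q]$ with

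$$\langle x_i,x_j\rangle=\epsilon\sum_{h=1}^q s_h(ij)\,Q^{-h}+e_{ij},\qquad |e_{ij}|\le\epsilon Q^{-q}\le\epsilon/m. \tag{1}$$

For $1\le p\le q$, define $H_p$ on $[m]\times[n]^p$. The nodes $(i,a_1,\dots,a_p)$ and $(j,b_1,\dots,b_p)$ are adjacent when $ij$ is an edge of $H_0$ and

$$a_h\ne b_h,\qquad c(a_h,b_h)=s_h(ij)\qquad\text{for all }h\le p .$$

Let $G_{k,Q}=\overline{H_q}$. It has $mn^q\le Q^{54k}$ nodes. Its embeddings are the assignments of unit vectors that are orthogonal along the edges of $H_q$.

*Part 1.* Let $C$ be the $n\times n$ matrix with diagonal $nQ$ and off-diagonal entries $-c(a,b)$. Let $B$ be the $m\times m$ matrix with diagonal $\epsilon$, entries $-e_{ij}$ on the edges of $H_0$, and zeros elsewhere. Both are symmetric and diagonally dominant, hence positive semidefinite.

Repeating rows and columns, and taking nonnegative combinations, preserves this property. So there are vectors $z_v$ such that, for $v=(i,a_1,\dots,a_q)$ and $w=(j,b_1,\dots,b_q)$,

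$$\langle z_v,z_w\rangle=\epsilon\sum_{h=1}^qQ^{-h}C(a_h,b_h)+B(i,j).$$

All $z_v$ have the same squared norm $\mu\le2\epsilon n+\epsilon\le Q^{-2}$. On an edge of $H_q$, (1) gives $\langle z_v,z_w\rangle=-\langle x_i,x_j\rangle$. Therefore

$$u_v=(x_i,z_v)/\sqrt{1+\mu}$$

defines an embedding of $G_{k,Q}$. Each $u_v$ is within $\sqrt\mu\le1/Q$ of $\mathbb R^k\times\{0\}$.

*Part 2.* Take an embedding of rank at most $Q$, and regard its vectors as lying in $\mathbb R^Q$.

Suppose that $H_p$ carries unit vectors that are orthogonal along its edges, as is the case for $p=q$. Give each node $v$ of $H_{p-1}$ the vector selected by Lemma 8 from those at $(v,1),\dots,(v,n)$. Let $vw$ be an edge of $H_{p-1}$, with first coordinates $i,j$. Then $(v,a)$ and $(w,b)$ are adjacent in $H_p$ whenever $a\ne b$ and $c(a,b)=s_p(ij)$. By Lemma 8, the vectors selected for $v$ and $w$ are orthogonal.

After $q$ steps we obtain vectors $y_1,\dots,y_m$ that are orthogonal along the edges of $H_0$. Each is a column of the original embedding.

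For $x\in S^{k-1}$, let $i(x)$ be the least index of a nearest net point, and put $\phi(x)=y_{i(x)}$. If $|\langle x,x'\rangle|\le\epsilon/3$, then $|\langle x_{i(x)},x_{i(x')}\rangle|\le\epsilon$, so $\phi(x)\perp\phi(x')$. Lemma 7 shows that the embedding is $D_k$-spread. ∎

**Remark 9.** The Lovász number of $G_{k,Q}$ does not detect its large rank. Let $\Pi$ project onto the subspace in Part 1. The representation $u_vu_v^\top$ with handle $\Pi/\sqrt k$ gives $\vartheta(G_{k,Q})\le k(1+\mu)^2$. The exponential bound appears only after low rank has been used to pass from $H_q$ to $H_0$.

### 4.4 Implications for the Regret

The next lemma is a standard change of measure [4], in essentially the form used in [16]. It is proved in Appendix D.

**Lemma 10.** *Let $D\ge16$, let $A$ be a linear map, and put $z_i=Au_i$. Suppose that $\|z_i\|\le1$ for all $i$. Suppose also that some distribution $\pi$, supported on arms with $\|z_i\|=1$, satisfies $\sum_i\pi_iz_iz_i^\top\preceq I/D$. Then*

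$$\mathcal R_T(\mathbf U)\ge\tfrac14\min\{T/\|A\|,\sqrt{DT}\}.$$

*In particular, every $D$-spread embedding has $\mathcal R_T(\mathbf U)\ge\frac14\min\{T,\sqrt{DT}\}$.*

**Theorem 11.** *For all integers $k\ge180$ and $T,r\ge1$, there is a graph $G$ on at most $\max\{5^k,T,r\}^{54k}$ nodes such that:*

1. *$D_k\le d^*(G)\le\chi(\overline G)\le5^k$;*
2. *$\mathcal R_T^{\rm opt}(G)\le307\,k\sqrt T$;*
3. *every embedding of rank at most $\max\{d^*(G),r\}$, and every coloring embedding, has*

$$\mathcal R_T(\mathbf U)\ge\tfrac14\min\big\{T,\sqrt{D_kT}\big\}.$$

*Proof.* Take $G=G_{k,Q}$ with $Q=\max\{5^k,T,r\}$. Part 1 follows as in Corollary 6. Part 2 follows from Theorems 3 and 4.

Embeddings of rank at most $\max\{d^*(G),r\}\le Q$ are $D_k$-spread. A coloring embedding contains at least $\chi(\overline G)\ge D_k$ orthonormal vectors, so it is $D_k$-spread too. Lemma 10 gives Part 3. ∎

**Example-1: Linear regret at minimum rank.** For $T\ge32$, take $k=36\lceil\log_2T\rceil$ and $r=1$. The graph has $T^{O(\log T)}$ nodes and $D_k\ge T$. All minimum-rank and greedy embeddings have regret at least $T/4$, while $\mathcal R^{\rm opt}_T(G)=O(\sqrt T\log T)$. Smaller horizons are covered by $k=180$.

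**Example-2: Long horizons.** Fix a large $k$ and let $T$ grow. The graphs have polynomially many nodes in $T$, and both $d^*$ and $\chi(\overline G)$ stay bounded. The ratio $\mathcal R_T^{\rm rank}/\mathcal R_T^{\rm opt}$ remains $2^{\Omega(k)}$. So the gap does not close at any horizon that depends only on $d^*$ and $\chi(\overline G)$.

**Example-3: Low regret can require unbounded rank.** Fix a large $k$ and $T\ge D_k$, and let $r$ grow. Then $d^*\le5^k$, but every embedding with regret below $\frac14\sqrt{D_kT}$ has rank above $r$. No function of $d^*$ and $T$ bounds the rank needed for near-optimal regret.

## 5 Lower Bound

We now show that a gap larger than exponential is impossible. The reason is that the chromatic number constrains every embedding.

**Theorem 12.** *For every graph $G$, every $\mathbf U\in Lab(G)$ and every $T\ge1$,*

$$\mathcal R_T(\mathbf U)\ge\frac1{1280}\min\big\{T,\ \sqrt T\,\ln\chi(\overline G)\big\}.$$

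The graphs of Theorem 11 have $\ln\chi(\overline G)=\Theta(k)$, so they attain this bound up to a constant.

A direct use of Fano's inequality gives only $\sqrt{T\ln\chi(\overline G)}$. To gain the remaining factor, we choose a prior whose mean cannot move unless much entropy is lost. Trade-offs of this kind between entropy and covariance appear in stochastic localization [9].

*Proof.* Assume $\chi(\overline G)\ge2$. Let $S$ be a maximal set of columns of $\mathbf U$ with pairwise inner products at most $1/\sqrt2$, and let $M=|S|$. Assign each arm to a member of $S$ at angle less than $\pi/4$. Two arms assigned to the same member are not orthogonal, so they are adjacent in $G$. Hence $M\ge\chi(\overline G)$.

*The prior.* Put $\lambda=\frac12\ln M$ and $\Delta=\min\{1,\lambda/\sqrt T\}$. Among distributions on $S$, let $\pi$ maximize

$$\operatorname{Ent}(\pi)+\lambda\,\big\|\mathbb E_{X\sim\pi}X\big\|^2,$$

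where $\operatorname{Ent}$ is Shannon entropy in nats. Comparison with the uniform distribution gives $\operatorname{Ent}(\pi)\ge\ln M-\lambda=\lambda$.

Draw $X\sim\pi$ and set $\alpha=\Delta X$. It suffices to bound the Bayes regret, so we may take the learner to be deterministic. Let $\mathcal F_t$ be the history after $t$ rounds, and write

$$m_t=\mathbb E[X\mid\mathcal F_t],\qquad v_t=\operatorname{Var}\big(\langle X,u_{i_t}\rangle\mid\mathcal F_{t-1}\big)\le1,\qquad \mathcal I=I(X;\mathcal F_T).$$

*The information gained.* The chain rule and the Gaussian channel bound give

$$\mathcal I\le\sum_t\mathbb E\,\tfrac12\ln(1+\Delta^2v_t)\le\frac{\Delta^2}2\sum_t\mathbb E v_t. \tag{2}$$

The final posterior is a distribution on $S$, so its objective value is at most that of $\pi$. Take expectations and use the orthogonality of martingale increments:

$$\mathcal I\ge\lambda\big(\mathbb E\|m_T\|^2-\|m_0\|^2\big)=\lambda\sum_t\mathbb E\|m_t-m_{t-1}\|^2 .$$

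Given $\mathcal F_{t-1}$, the covariance of $\langle m_t,u_{i_t}\rangle$ with $Y_t$ is $\Delta v_t$, and the variance of $Y_t$ is $1+\Delta^2v_t\le2$. By Cauchy–Schwarz, $\mathbb E[\|m_t-m_{t-1}\|^2\mid\mathcal F_{t-1}]\ge\Delta^2v_t^2/2$. Thus

$$\mathcal I\ge\frac{\lambda\Delta^2}2\sum_t\mathbb E v_t^2. \tag{3}$$

Let $\bar v=\frac1T\sum_t\mathbb Ev_t$. By (2), (3) and Jensen's inequality, $\lambda\bar v^2\le\bar v$, so $\bar v\le1/\lambda$. Then (2) gives $\mathcal I\le\Delta^2T/(2\lambda)\le\lambda/2$. Consequently

$$\operatorname{Ent}(X\mid\mathcal F_T)\ge\lambda/2=\tfrac14\ln M .$$

*The regret.* Let $\hat X_t$ be a member of $S$ nearest to $u_{i_t}$, and let $p_t=\mathbb P(\hat X_t\ne X)$. With $h$ the binary entropy, Fano's inequality gives

$$h(p_t)+p_t\ln M\ge\tfrac14\ln M.$$

Since $h(1/40)<0.17\ln2\le0.17\ln M$, this forces $p_t>1/40$.

If $\hat X_t\ne X$, then $\|X-u_{i_t}\|^2\ge\frac14\|X-\hat X_t\|^2\ge\frac18$. The regret in round $t$ equals $\frac\Delta2\|X-u_{i_t}\|^2$. The total Bayes regret is therefore at least $\Delta T/640$, which proves the claim. ∎

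**Corollary 13 (The price of minimum rank).** *There are absolute constants $c,C,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $T\ge1$,*

$$\tfrac14\min\{T,e^{c\kappa}\sqrt T\}\ \le\ \sup\big\{\mathcal R^{\rm rank}_T(G):\ \mathcal R^{\rm opt}_T(G)\le\kappa\sqrt T\big\}\ \le\ 2\min\{T,e^{C\kappa}\sqrt T\}.$$

*Proof.* For the lower bound, use Theorem 11 with $k=\lfloor\kappa/307\rfloor$.

For the upper bound, Theorem 12 gives $\min\{\sqrt T,\ln\chi(\overline G)\}\le1280\kappa$. If $\sqrt T\le1280\kappa$, the trivial bound $2T$ suffices. Otherwise $d^*\le\chi(\overline G)\le e^{1280\kappa}$. Every minimum-rank embedding is $(d^*,0)$-flat, so Theorem 3 bounds its regret by $307e^{1280\kappa}\sqrt T$. ∎

The separating graph depends on the horizon, and it has to.

**Proposition 14.** *If $d^*(G)\ge16$, there is $T_0(G)$ such that $\mathcal R_T^{\rm opt}(G)\ge\frac14\sqrt{d^*(G)T}$ for all $T\ge T_0(G)$.*

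The proof is in Appendix D.

**Remark 15.** Fix such a graph and let $T\to\infty$. By Proposition 14 and Theorem 3, optimal regret $\kappa\sqrt T$ then implies minimum-rank regret $O(\kappa^2\sqrt T)$. The price is thus at most quadratic in this limit, while it is exponential in the worst case over graphs at each horizon.

## 6 Conclusion and Future Works

Rank gives a valid upper bound on the regret of a graph embedding, but minimizing it can select an exponentially harder bandit problem. We determined this loss up to the constant in the exponent. We also found the best lower bound, in terms of $\chi(\overline G)$, that holds for all graphs and embeddings.

Our graphs are large. They have more arms than rounds, and their size in Example-1 is quasi-polynomial in $T$. We do not know whether that example can have polynomial size, or whether an exponential gap persists when $T\ge N$. The base of the exponent in Corollary 6 is also open.

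## Appendix A: Proof of Theorem 3

If $T<4k^2$, the regret is at most $2T\le4k\sqrt T$. Otherwise run Algorithm 1.

**Projected rewards.** Suppose first that the means are $f'_i=\langle x_i,\alpha\rangle$. In phase $j$, work in the span of the active vectors. Let $V$ be the design matrix of the phase and $\zeta$ the error of the least-squares parameter estimate. Given the past, $W=\zeta^\top V\zeta$ is chi-squared with at most $k$ degrees of freedom. Every active arm has $x_i^\top V^{-1}x_i\le k/n_j$, so its estimation error is at most $\sqrt{kW/n_j}$.

Call the phase successful if $W\le8k(J-j+1)$. All errors are then at most $2^{-j}$. Since $\mathbb Ee^{W/4}\le2^{k/2}$, the probability of failure is at most

$$2^{k/2}e^{-2k(J-j+1)}\le4^{-(J-j+1)}.$$

If phases $1,\dots,j$ succeed, a best arm survives and every survivor has gap at most $4\cdot2^{-j}$. So if all phases before $j$ succeed, every arm played from phase $j$ onward has gap at most $8\cdot2^{-j}$. This also holds for $j=1$.

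Phase $j$ lasts at most $n_j+k^2\le9k^2(J-j+1)4^j$ rounds. Adding the contributions of the successful phases, the first failure, and the final step, the expected regret is at most

$$\sum_{j=1}^J72k^2(J-j+1)2^j+\sum_{j=1}^J4^{-(J-j+1)}\,8T2^{-j}+4T2^{-J}\ \le\ 288k^22^J+8T2^{-J}\ \le\ 304k\sqrt T .$$

**True rewards.** Flatness gives $|f_i-f_i'|\le1/T$. The laws of the history under $f$ and $f'$ thus have KL divergence at most $1/(2T)$. By Pinsker's inequality, their total variation distance is at most $1/(2\sqrt T)$.

The regret measured with $f'$ lies in $[0,2T]$, so its expectation changes by at most $\sqrt T$. Measuring the regret with $f$ instead adds at most $2$. The total is at most $307k\sqrt T$. ∎

## Appendix B: Proof of Lemma 7

Let $x,y$ be independent and uniform on $S^{k-1}$, and let $\nu$ be the law of $\langle x,y\rangle$. Let $P_j$ be the Gegenbauer polynomial of degree $j$ for this sphere, normalized by $P_j(1)=1$. We use two classical facts [2, Ch. 2].

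- **Funk–Hecke formula.** For continuous $w$, the integral operator with kernel $w(\langle x,y\rangle)$ acts on spherical harmonics of degree $j$ as multiplication by $\int wP_j\,d\nu$.
- **Laplace's formula.** If $Z$ is one coordinate of a uniform point of $S^{k-2}$, then $P_j(t)=\mathbb E\,(t+\mathrm iZ\sqrt{1-t^2})^j$ for $t\in[-1,1]$. In particular, $|P_j|\le1$ there.

Put $\ell=\lfloor k/36\rfloor\ge5$ and $L=2\ell$. Fix a unit vector $\theta$, and let $s=\mathbb E\langle\theta,\phi(x)\rangle^2$. We must show that $s\le2^{-\ell}$.

**Step 1: a function that vanishes near zero.** Let $F(x)=\langle\theta,\phi(x)\rangle\,\phi(x)$. Then $\mathbb E\|F\|^2=s$ and $\|\mathbb EF\|\ge\langle\theta,\mathbb EF\rangle=s$.

Expand each coordinate of $F$ in spherical harmonics, and let $a_j\ge0$ be the squared $L^2$ norm of the degree-$j$ part of $F$. Then $\sum_ja_j=s$, so $g=\sum_ja_jP_j$ is continuous on $[-1,1]$. By the Funk–Hecke formula,

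$$\mathbb E\big[w(\langle x,y\rangle)\,\langle F(x),F(y)\rangle\big]=\int wg\,d\nu .$$

The left side is zero when $w$ is supported in $[-\delta,\delta]$. Since $\nu$ has positive density on $(-1,1)$, the function $g$ vanishes in a neighborhood of zero. Taking $w=1$ gives

$$\int g\,d\nu=\|\mathbb EF\|^2\ge s^2. \tag{4}$$

**Step 2: a Taylor estimate.** The series $\Psi(z)=\sum_ja_jz^j$ has modulus at most $s$ on the closed unit disc. By Laplace's formula, $g(t)=\mathbb E\,g_Z(t)$, where

$$g_Z(t)=\Psi\big(t+\mathrm iZ\sqrt{1-t^2}\big).$$

Fix $|Z|<1$ and let $\rho=(1-Z^2)/3$. For complex $t$ with $|t|<\rho$,

$$\big|t+\mathrm iZ\sqrt{1-t^2}\big|\le\rho+|Z|\sqrt{1+\rho^2}\le\rho+\frac{Z^2+1+\rho^2}2=1-\frac{\rho(1-\rho)}2<1 .$$

Hence $g_Z$ is analytic on this disc. It has modulus at most $s$ both on the disc and on the real interval $[-1,1]$.

Let $p_Z$ be its Taylor polynomial at zero of degree at most $L-1$. By Cauchy's estimate, the coefficient of $t^j$ has modulus at most $s\rho^{-j}$. We claim that

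$$|g_Z(t)-p_Z(t)|\le s(L+1)(|t|/\rho)^L\qquad\text{for }t\in[-1,1]. \tag{5}$$

For $|t|\ge\rho$, bound $g_Z$ and the $L$ terms of $p_Z$ separately. For $|t|<\rho$, the difference is at most $s(L+1)$ in modulus on the disc and vanishes to order $L$ at zero, so the Schwarz lemma applies.

The variable $1-Z^2$ has the $\mathrm{Beta}(\frac{k-2}2,\frac12)$ distribution. Since $k\ge18L$,

$$\mathbb E(1-Z^2)^{-L}=\prod_{j=1}^L\Big(1+\frac1{k-2-2j}\Big)\le e^{1/14}<2 .$$

The coefficients of $p_Z$ are therefore integrable. Averaging (5) gives a polynomial $p=\mathbb E\,p_Z$ of degree less than $L$ with

$$|g(t)-p(t)|\le2s(L+1)(3|t|)^L\qquad\text{on }[-1,1].$$

Near zero we have $g=0$, so $p(t)=O(|t|^L)$. This forces $p=0$.

**Step 3: integration.** By the AM–GM inequality,

$$\int t^{2\ell}d\nu=\prod_{j=0}^{\ell-1}\frac{2j+1}{k+2j}\le(\ell/k)^\ell .$$

Combining this with (4) and Step 2 gives

$$s^2\le2s(2\ell+1)(9\ell/k)^\ell\le2s(2\ell+1)4^{-\ell}\le s\,2^{-\ell},$$

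where the last inequality uses $\ell\ge5$. ∎

## Appendix C: Proof of Lemma 8

**The labels.** We first find labels with the following property.

> (∗) Let $M$ be a real $n\times n$ matrix of rank at most $Q$ with at least $n^2/(4Q^2)$ nonzero entries. Then, for every integer $s\in[-Q,Q]$, some $a\ne b$ satisfy $c(a,b)=s$ and $M_{ab}\ne0$.

By [18], a list of $p$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{pd+v}{v}$ zero-patterns. The entries of a matrix of rank at most $Q$ are $n^2$ quadratic polynomials in $2nQ$ variables. The number of possible supports is therefore at most

$$\binom{2n^2+2nQ}{2nQ}\le\big(e(n/Q+1)\big)^{2nQ}\le n^{2nQ}.$$

Label the unordered pairs independently and uniformly. There are at most $3Q$ labels. A support of size at least $n^2/(4Q^2)$ has at least $n^2/(8Q^2)$ off-diagonal positions, so it meets at least $n^2/(16Q^2)$ unordered pairs. It misses a given label with probability at most $\exp(-n^2/(48Q^3))$.

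Since $n=Q^5$, property (∗) fails with probability at most

$$3Q\exp\big(-nQ\,(Q/48-10\ln Q)\big).$$

This is less than $1$ for $Q\ge5000$. Fix labels that satisfy (∗).

**The selection rule.** For each tuple $y$, fix a subspace $V(y)\subseteq\mathbb R^Q$ that maximizes

$$\big|\{a:y_a\in V\}\big|-\frac n{2Q}\dim V .$$

The objective takes finitely many values, and it equals $n/2$ at $V=\mathbb R^Q$. So a maximizer exists and contains a member of the tuple. Let $\operatorname{rep}(y)$ be the first such member.

By maximality, for every proper subspace $W$ of $V(y)$, at least $n/(2Q)$ indices $a$ have $y_a\in V(y)\setminus W$.

**Orthogonality.** Suppose that $\operatorname{rep}(y)\not\perp\operatorname{rep}(y')$. Then $V(y)\cap V(y')^\perp$ is a proper subspace of $V(y)$. So at least $n/(2Q)$ indices $a$ have $y_a\notin V(y')^\perp$.

For each such $a$, the space $V(y')\cap y_a^\perp$ is a proper subspace of $V(y')$. So at least $n/(2Q)$ indices $b$ have $\langle y_a,y'_b\rangle\ne0$.

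The matrix $(\langle y_a,y_b'\rangle)_{a,b}$ thus has rank at most $Q$ and at least $n^2/(4Q^2)$ nonzero entries. By (∗), it has a nonzero entry at a pair labelled $s$. This contradicts the hypothesis of the lemma. ∎

## Appendix D: Proofs of Lemma 10 and Proposition 14

*Proof of Lemma 10.* Let $\Delta=\min\{1/\|A\|,\sqrt{D/T}\}$. For $j$ in the support of $\pi$, let $\mathbb P_j$ be the law of the history under $\alpha=\Delta A^\top z_j$. This parameter has norm at most $1$. Arm $i$ has mean $\Delta\langle z_j,z_i\rangle$, and the best mean is $\Delta$. Let $\mathbb P_0$ be the law under $\alpha=0$.

Put

$$Z_j=\frac1T\sum_t\max\{0,\langle z_j,z_{i_t}\rangle\}\in[0,1].$$

The expected regret under $\mathbb P_j$ is at least $\Delta T(1-\mathbb E_jZ_j)$. Every arm $i$ satisfies $\sum_j\pi_j\langle z_j,z_i\rangle^2\le1/D$. Hence

$$\sum_j\pi_j\,\mathbb E_0Z_j\le D^{-1/2}\le\frac14,\qquad \sum_j\pi_j\,\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\Delta^2T}{2D}\le\frac12 .$$

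Pinsker's and Jensen's inequalities give $\sum_j\pi_j\mathbb E_jZ_j\le\frac14+\frac12$. Some $j$ therefore yields regret at least $\Delta T/4$. The last assertion is the case $A=I$. ∎

*Proof of Proposition 14.* Let $d=d^*(G)$. The Gram matrices of the embeddings of $G$ form a compact set. On this set the $d$-th largest eigenvalue is continuous and positive, so it has a minimum $\sigma>0$.

Given $\mathbf U$, let $\Pi$ project onto the span of $d$ leading eigenvectors of $\mathbf U\mathbf U^\top$, and let $x_i=\Pi u_i$. Then $\sum_ix_ix_i^\top\succeq\sigma\Pi$. Take an optimal design $\pi$ for the $x_i$, with matrix $M$, and put $A=(dM)^{-1/2}\Pi$.

By the Kiefer–Wolfowitz theorem, $A$ and $\pi$ satisfy the hypotheses of Lemma 10 with $D=d$. Moreover,

$$\sigma\|A\|^2\le\sum_i\|Ax_i\|^2\le N .$$

For $T\ge dN/\sigma$, Lemma 10 therefore gives $\mathcal R_T(\mathbf U)\ge\frac14\sqrt{dT}$, uniformly over $\mathbf U$. ∎
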